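\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage{fullpage}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{plain}

\newcommand{\bit}{\{0,1\}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\dist}{\mathrm{d}}
\newcommand{\E}{\mathop{\mathrm{E}}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\hyp}{\mathrm{hyp}}
\newcommand{\Iso}{\textsc{Iso}}
\newcommand{\tH}{\widetilde{H}}
\newcommand{\tmu}{\widetilde{\mu}}

\title{A Characterization of Logarithmic-Sample Testable\\ Affine-Invariant Properties}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fix a prime $p$. Blais and Yoshida showed that an affine-invariant property of functions $f:\mathbb{F}_p^n\to\{0,1\}$ can be tested with a constant number of random samples only if it is essentially determined by the density of $f$. We determine what can be tested with $O(n)$ samples, a number logarithmic in the size of the domain: exactly those affine-invariant properties that are essentially determined by the approximate densities of $f$ on affine hyperplanes.

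We also find the leading constant. For $1\le C\le\frac1{10}\log_2 n$, and up to a factor $1+o(1)$ in the sample size and an additive $o(1)$ in the proximity parameter, $Cn$ samples suffice if and only if the property is essentially determined by a canonical averaging of $f$, its \emph{$C$-core}. For every $s$ up to a small constant times $n^2$, we show that an affine-invariant property testable with $s$ samples is essentially determined by densities on the cosets of subspaces of codimension $O(s/n)$. These results have the following consequences.
\begin{itemize}
\item Every affine-invariant property that is testable with $O(n)$ samples is testable with a constant number of queries.
\item If an affine-invariant property is $\epsilon$-testable with $s\le\frac1{10}n\ln n$ samples, then for every constant $\eta>0$ the distance to it can be estimated within $\epsilon+\eta$ with $O(s)$ samples.
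\item For every $g$, the sample complexity of testing affine isomorphism to $g$ is, up to constant factors in the sample size and in the proximity parameter, one plus $n$ times the number of linear forms needed to approximate $g$.
\end{itemize}
\end{abstract}

\section{Introduction}

A property tester~\cite{RS96,GGR98} must tell the objects that have a property from those that are far from having it, after seeing a small part of the object. For functions on $\F_p^n$, the natural class of properties to study is the affine-invariant ones~\cite{KS08}, and the members of this class that can be tested with constantly many queries have been characterized~\cite{Yoshida14}. The picture is very different when the tester only receives random samples. Blais and Yoshida~\cite{BY19} proved that with constantly many samples, nothing can be tested in this class beyond conditions on the density of the function. This work asks what comes next: as the number of samples grows, which features of a function become visible to a tester of an affine-invariant property, and when?

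We work in the sample-based model of Goldreich, Goldwasser, and Ron~\cite{GGR98}. Throughout, $p$ is a fixed prime. A \emph{property} is a nonempty set $\calP$ of functions $\F_p^n\to\bit$, or a sequence of such sets indexed by $n$. It is \emph{affine-invariant} if $f\circ A\in\calP$ for every $f\in\calP$ and every invertible affine map $A$. We write $\dist(f,g)$ for the fraction of points where $f$ and $g$ differ, and $\calP_\epsilon$ for the set of functions $g$ with $\dist(g,\calP)\le\epsilon$. An \emph{$s$-sample $\epsilon$-tester} receives the values of $g$ at $s$ independent uniformly random points. It must accept with probability at least $2/3$ if $g\in\calP$, and with probability at most $1/3$ if $g\notin\calP_\epsilon$. Running time is not restricted.

The interesting range starts at $s\approx n$. A much smaller sample is affinely independent with high probability, and all affinely independent $s$-tuples are equivalent under the affine group. A larger sample has dependencies, and a tester may use them in any way it likes. Over $\F_2$, for instance, $O(n)$ samples suffice to test linearity, while quadratic polynomials require $\Theta(n^2)$~\cite{AHW16,GR16}. These bounds rely on the algebraic structure of the particular property. To our knowledge, no characterization was known for general affine-invariant properties once $s$ exceeds $n$.

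\subsection{Main results}

For a real function $h$ on $\F_p^n$, let $\|h\|_\hyp$ be the maximum of $|\E_{x\in\Pi}h(x)|$ over all affine hyperplanes $\Pi$. Our first result says that hyperplane densities are all that $O(n)$ samples can use.

\begin{theorem}\label{thm:char}
An affine-invariant property $\calP$ is $\epsilon$-testable with $O_\epsilon(n)$ samples for every $\epsilon>0$ if and only if for every $\epsilon>0$ there is a $\delta>0$, independent of $n$, such that
\[
\{g:\ \|f-g\|_\hyp\le\delta\text{ for some }f\in\calP\}\subseteq\calP_\epsilon .
\]
\end{theorem}

The leading constant can be determined as well. We regard a subspace $V\le\F_p^n$ as a space of linear forms $x\mapsto\xi\cdot x$. It partitions the domain into $|V|$ \emph{$V$-cells}, the cosets of $V^\perp$. Let $f_V(x)$ be the density of $f$ on the $V$-cell of $x$. Let $H(f\mid V)$ be the entropy of $f(x)$ conditioned on the $V$-cell of a uniformly random $x$. All entropies are in base $p$.

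\begin{definition}
For $C>0$, let $V_C(f)$ be the smallest subspace that minimizes
\[
C\cdot H(f\mid V)+\dim V .
\]
The \emph{$C$-core} of $f$ is the function $f_{V_C(f)}:\F_p^n\to[0,1]$. For a property $\calP$, let $\calP^{[C]}$ be the set of Boolean functions that have the same $C$-core as some member of $\calP$.
\end{definition}

Lemma~\ref{lem:core} shows that a smallest minimizer exists. Multiplied by $n$, the objective is a description length: about $n\dim V$ symbols name $V$, and about $Cn\cdot H(f\mid V)$ further symbols give the labels of $Cn$ samples.

\begin{theorem}\label{thm:sharp}
Fix $\gamma\in(0,1)$ and let $n$ be sufficiently large. For every affine-invariant property $\calP$, every $\epsilon\ge0$, and every $1\le C\le\frac1{10}\log_2n$:
\begin{enumerate}
\item[(i)] If $\calP$ is $\epsilon$-testable with at most $(1-\gamma)Cn$ samples, then $\calP^{[C]}\subseteq\calP_\epsilon$.
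\item[(ii)] If $\calP^{[C]}\subseteq\calP_\epsilon$, then $\calP$ is $(\epsilon+4n^{-1/5})$-testable with $\lceil(1+\gamma)Cn\rceil$ samples.
\end{enumerate}
\end{theorem}

Here and below, ``sufficiently large'' depends only on $p$ and on the parameters declared fixed, and never on the property. Since $\calP\subseteq\calP^{[C]}$, Theorem~\ref{thm:sharp} has the same form as the theorem of Blais and Yoshida: a property is testable when it can be enlarged to a more symmetric one without leaving $\calP_\epsilon$. One difference is that the partition now depends on the function. The $1$-core of a function is its density, so the case $C=1$ gives their result on affine-invariant properties.

Part~(ii) can fail when $C$ is a large multiple of $\log n$ (see the end of Section~\ref{sec:sufficiency}). A necessary condition, however, persists up to order $n^2$. All $L^q$ norms below are with respect to the uniform distribution.

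\begin{theorem}\label{thm:quadratic}
Let $c=1/24000$ and let $n$ be sufficiently large. Suppose that an affine-invariant property $\calP$ has an $s$-sample $\epsilon$-tester, where $1\le s\le cn^2$. Then for every $f\in\calP$ and every $g:\F_p^n\to\bit$, there is a subspace $V$ with $\dim V\le 10s/(n\ln p)$ such that
\[
\dist(g,\calP)\le\epsilon+\|f_V-g_V\|_1+p^{-n/2}.
\]
\end{theorem}

In words, each linear form that a tester can make use of costs $\Omega(n)$ samples, and no other structure is of any use before $\Omega(n^2)$ samples. Corollary~\ref{cor:iso} shows that the ratio $s/n$ is optimal.

\subsection{Applications}

The first application compares samples with queries.

\begin{corollary}\label{cor:query}
If an affine-invariant property is $\epsilon$-testable with $O_\epsilon(n)$ samples for every $\epsilon>0$, then it is $\epsilon$-testable with $O_\epsilon(1)$ queries for every $\epsilon>0$.
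\end{corollary}

The converse is false, since quadratic polynomials over $\F_2$ are testable with constantly many queries~\cite{AKKLR05}. The second application shows that, up to order $n\log n$, tolerance costs only a constant factor in the number of samples.

\begin{corollary}\label{cor:tolerant}
Fix $\eta>0$ and let $n$ be sufficiently large. If an affine-invariant property $\calP$ has an $s$-sample $\epsilon$-tester with $1\le s\le\frac1{10}n\ln n$, then $O(s/\eta^2)$ samples suffice to estimate $\dist(g,\calP)$ within $\epsilon+\eta$ with probability $2/3$.
\end{corollary}

The last two applications concern the property $\Iso(g)=\{g\circ A: A\text{ invertible affine}\}$. Let $\dim_\epsilon(g)$ be the least $r$ such that $g$ is within distance $\epsilon$ of a Boolean function of $r$ linear forms.

\begin{corollary}\label{cor:iso}
Fix $\epsilon\in(0,1)$ and let $n$ be sufficiently large. For every $g:\F_p^n\to\bit$, the sample complexity of $\epsilon$-testing $\Iso(g)$ is $\Omega(n\dim_{2\epsilon}(g))$ and $O((1+n\dim_{\epsilon/4}(g))/\epsilon)$.
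\end{corollary}

For example, testing affine isomorphism to the majority function on $\F_2^n$, for odd $n$ and $\epsilon=1/100$, takes $\Theta(n^2)$ samples. For a function of boundedly many variables we get the exact constant.

\begin{corollary}\label{cor:exact}
Fix $k\ge1$, a function $g:\F_p^k\to\bit$ that is not a function of fewer than $k$ linear forms, and $0<\epsilon<p^{-k}/2$. Regard $g$ as a function on $\F_p^n$. The sample complexity of $\epsilon$-testing $\Iso(g)$ is $(C_g+o(1))\,n$, where
\[
C_g=\max_{U\lneq\F_p^k}\frac{k-\dim U}{H(g\mid U)} .
\]
\end{corollary}

For example, for fixed $\epsilon<1/8$, testing whether a subset of $\F_2^n$ is an affine subspace of codimension two takes $(2/h_2(1/4)+o(1))\,n\approx2.465\,n$ samples, where $h_2$ is the binary entropy function.

\subsection{Related work}

\paragraph{Sample-based property testing.}
The closest earlier work is that of Blais and Yoshida~\cite{BY19}. They showed that any constant-sample testable property is essentially determined by densities on the parts of one bounded partition. Dwork and Tankala~\cite{DT25} proved a computational version. For an $s$-sample tester they obtain $2^{2^{O(s)}}$ parts, a bound that exceeds $p^n$ already at $s$ of order $\log n$. For larger $s$ they describe testable properties by consistency counters and by circuit templates. Those descriptions apply to all properties and do not make use of invariance.

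Alon, Hod, and Weinstein~\cite{AHW16} showed that over $\F_2$ the sample complexity is $n+\Theta(1)$ for linear functions and $\Theta(n^d)$ for polynomials of constant degree $d$. Goldreich and Ron~\cite{GR16} also treat linearity. They, and Fischer, Lachish, and Vasudev~\cite{FLV15}, convert query-based testers into sample-based ones. Corollary~\ref{cor:query} is a conversion in the opposite direction.

\paragraph{Symmetry and testability.}
The study of testability through invariance was begun by Kaufman and Sudan~\cite{KS08}. In the query model, Yoshida~\cite{Yoshida14} characterized the testable affine-invariant properties using higher-order Fourier analysis, and Hatami and Lovett~\cite{HL13} showed that the distance to each of them can be estimated. The query complexity of linear isomorphism is studied in~\cite{WY13,GWX13,DGKPR23}. In particular, Grigorescu, Wimmer, and Xie~\cite{GWX13} proved an $\Omega(n^2)$ lower bound for the inner product function. The restriction argument in our proof of Corollary~\ref{cor:query} is of a kind standard in this literature.

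\paragraph{Thresholds for hidden structures.}
Several of our tools are borrowed. Bounding a fractional moment of a likelihood ratio is a standard method in channel resolvability~\cite{Hayashi06}, and the objective defining $V_C$ is an instance of minimum description length~\cite{Rissanen78}. Thresholds given by an extremal ratio of entropy to dimension appear in work of Mosheiff et al.~\cite{MRRSW20} on local properties of random linear codes, where the patterns have bounded size. The subspaces $V_C(f)$ play a role similar to that of the onion decomposition of a planted subgraph in work of Lee, Pernice, Rajaraman, and Zadik~\cite{LPRZ25}. The new ingredient here is Lemma~\ref{lem:screen}, which applies to an arbitrary function of all $n$ variables.

\subsection{Organization}

Section~\ref{sec:main} derives the three theorems from Lemma~\ref{lem:screen}, and Section~\ref{sec:applications} proves the corollaries. Lemma~\ref{lem:screen} itself is proved in Section~\ref{sec:screen}.

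\section{Proofs of Theorems~\ref{thm:char}, \ref{thm:sharp}, and~\ref{thm:quadratic}}\label{sec:main}

After an overview in Section~\ref{sec:overview} and some facts about cores in Section~\ref{sec:cores}, we construct the testers in Section~\ref{sec:sufficiency} and prove the converse statements in Section~\ref{sec:necessity}.

\subsection{Overview of the proof}\label{sec:overview}

We write $\chi_\xi(x)=e^{2\pi i\,\xi\cdot x/p}$ and $\hat f(\xi)=\E_x f(x)\chi_{-\xi}(x)$, so that $f_V=\sum_{\xi\in V}\hat f(\xi)\chi_\xi$. For $F:\F_p^n\to[0,1]$, put $F^1=F$ and $F^0=1-F$. Let $\calD_F$ be the distribution of a pair $(x,y)$ in which $x$ is uniform and $y=1$ with probability $F(x)$. Let $\Gamma$ be the group of invertible affine maps, and let $\Gamma_V$ be the subgroup of those that map every $V$-cell to itself.

\paragraph{Symmetry implies testability.}
For Theorem~\ref{thm:char}, the tester simply estimates all hyperplane densities. For Theorem~\ref{thm:sharp}, it minimizes the empirical version of the objective that defines $V_C$. There are about $p^n$ candidates for each linear form, so a form unrelated to the input can reduce the empirical entropy by about $n/s$ purely by chance. The penalty $\dim V$ is just large enough to exclude such forms.

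\paragraph{Testability implies symmetry.}
A tester for $\calP$ must accept $f\circ A$ for all $f\in\calP$ and $A\in\Gamma$. We show that choosing $A$ at random from a suitable subgroup $\Gamma_V$ hides everything about $f$ except $f_V$. Let
\[
\calD^s_{F,V}=\E_{A\in\Gamma_V}\calD_{F\circ A}^s
\]
be the distribution of $s$ samples of $F\circ A$, for a single uniformly random $A\in\Gamma_V$. We say that $V$ \emph{screens} $f$ from $s$ samples if the total variation distance between $\calD^s_{f,V}$ and $\calD^s_{f_V}$ is at most $1/20$.

Given $f$ and $V$, write $\nu=\calD_{f_V}$. For a subspace $W\supseteq V$, define on the support of $\nu$
\[
t_W(x,y)=\frac{f^y_W(x)}{f^y_V(x)},\qquad\text{and let}\qquad R_\theta(W)=\E_\nu\big[t_W^{1+\theta}\big].
\]
Then $\frac1\theta\log_pR_\theta(W)$ is a R\'enyi version of the information gain $H(f\mid V)-H(f\mid W)$. The key lemma says that $V$ screens $f$ if no extension of $V$ gains more than about $n/s$ per dimension.

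\begin{lemma}[Screening lemma]\label{lem:screen}
Let $n$ be sufficiently large, and let $\theta\in(0,\frac12]$ and $\gamma\in(0,1)$ satisfy $\gamma\theta^2\ge n^{-1/2}$. Let $f:\F_p^n\to\bit$, $\dim V\le\gamma\theta n/400$, and $1\le s\le\gamma\theta n^2/400$. If
\begin{equation}\label{eq:hyp}
R_\theta(W)\le p^{(1-\gamma)\theta n\dim(W/V)/s}\qquad\text{for every }W\supseteq V,
\end{equation}
then $V$ screens $f$ from $s$ samples.
\end{lemma}

The lemma rests on a dichotomy. The Fourier coefficients of $f$ that are exponentially small contribute almost nothing to the correlation of $f$ with $f\circ A$, except with probability $p^{-\Omega(n^2)}$. The remaining coefficients are so few that matching them up in $j$ independent directions has probability roughly $p^{-nj}$. Condition~\eqref{eq:hyp} says that such a match does not raise the likelihood of the sample enough to make up for this.

\subsection{Cores}\label{sec:cores}

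Call $V$ \emph{$C$-closed} for $f$ if $H(f\mid V)-H(f\mid W)\le\dim(W/V)/C$ for every $W\supseteq V$.

\begin{lemma}\label{lem:core}
The subspace $V_C(f)$ is well defined and $C$-closed, and $|V_C(f)|\le2^C$. Moreover:
\begin{enumerate}
\item[(a)] Every subspace that is $C$-closed for $f$ contains $V_C(f)$.
\item[(b)] Two functions $f,g$ have the same $C$-core if and only if $f_V=g_V$ for some $V$ that is $C$-closed for both. In that case $V_C(f)=V_C(g)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Phi_f(V)=C\cdot H(f\mid V)+\dim V$. The joint entropy of $f(x)$ and the $V$-cell of $x$ is $H(f\mid V)+\dim V$. Joint entropy is submodular and dimension is modular, so
\[
\Phi_f(V+W)+\Phi_f(V\cap W)\le\Phi_f(V)+\Phi_f(W).
\]
Hence the minimizers are closed under intersection, and there is a smallest one, $V_C=V_C(f)$. Every minimizer is $C$-closed, and $\dim V_C\le\Phi_f(\{0\})\le C\log_p2$.

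If $V$ is $C$-closed, then $\Phi_f(V+V_C)\ge\Phi_f(V)$. It follows that $\Phi_f(V\cap V_C)\le\Phi_f(V_C)$, which proves (a).

If $f_V=g_V$, then $\Phi_f$ and $\Phi_g$ agree on all subspaces of $V$. If $V$ is also $C$-closed for both, (a) gives $V_C(f)=V_C(g)\subseteq V$, and the cores agree. Conversely, let $U$ be the span of the Fourier support of the core of $f$. Then $U\subseteq V_C(f)$ and $f_U=f_{V_C(f)}$, so $U=V_C(f)$ by minimality. Thus the core determines $V_C(f)$, and the converse holds with $V=V_C(f)$.
\end{proof}

\subsection{Proof that symmetry implies testability}\label{sec:sufficiency}

\begin{proof}[Proof of the ``if'' direction of Theorem~\ref{thm:char}]
There are at most $p^{n+1}$ affine hyperplanes, each of measure $1/p$. By Hoeffding's inequality, $O(n/\delta^2)$ samples estimate the density of the input on all of them within $\delta/2$, with probability $2/3$. Accept if some $f\in\calP$ has all its hyperplane densities within $\delta/2$ of the estimates. When the estimates are accurate, members of $\calP$ are accepted, and any accepted input $g$ has $\|f-g\|_\hyp\le\delta$ and so lies in $\calP_\epsilon$.
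\end{proof}

The tester for Theorem~\ref{thm:sharp} uses the following estimator.

\begin{lemma}\label{lem:estimate}
Let $\gamma$, $n$, and $C$ be as in Theorem~\ref{thm:sharp}. From $s=\lceil(1+\gamma)Cn\rceil$ samples of any $g:\F_p^n\to\bit$, one can compute a subspace $V$ and a function $\varphi$ such that, with probability $1-o(1)$, the subspace $V$ is $(1+\gamma/4)C$-closed for $g$ and $\|\varphi-g_V\|_1\le2n^{-1/5}$.
\end{lemma}

\begin{proof}
For a subspace $W$, let $\mu_W$ be the distribution of the pair ($W$-cell of $x$, $g(x)$), and let $\tmu_W$ be its empirical distribution. Let $\tH(W)$ be the entropy of the label given the cell under $\tmu_W$. Put $C_1=(1+\gamma/2)C$. The algorithm outputs a minimizer $V$ of $C_1\tH(W)+\dim W$, together with $\varphi(x)=|V|\cdot\tmu_V(\text{cell of }x,\,1)$.

Call $W$ \emph{small} if $|W|\le n^{1/6}$. Since $2^{C_1}\le n^{1/6}$, both $V$ and $V^*=V_{C_1}(g)$ are small. Let $Z$ be spanned by $V^*$ and by all $\xi$ with $|\hat g(\xi)|\ge n^{-1/4}$. By Parseval's identity $\dim Z\le2\sqrt n$, so $Z$ has at most $n^{2\sqrt n}$ small subspaces. The following two statements hold with probability $1-o(1)$.
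\begin{enumerate}
\item[(E1)] For every small $U\subseteq Z$, the total variation distance between $\mu_U$ and $\tmu_U$ is at most $n^{-1/5}$.
\item[(E2)] For every small $W$, with $j=\dim(W/(W\cap Z))$, the base-$p$ Kullback--Leibler divergence satisfies $D(\tmu_W\|\mu_W)\le(jn+n^{2/3})/s$.
\end{enumerate}
Indeed, by Hoeffding's inequality, (E1) fails with probability at most $n^{2\sqrt n}2^{2n^{1/6}}e^{-2n^{3/5}}$. For (E2), there are at most $n^{2\sqrt n}p^{jn}$ small subspaces for each $j\le\log_pn$, and the method of types~\cite[Chapter~11]{CT06} gives $\Pr[D(\tmu_W\|\mu_W)>a]\le(s+1)^{2|W|}p^{-sa}$. Assume both statements from now on.

We first show that $V\subseteq Z$. Let $U=V\cap Z$ and $j=\dim(V/U)$. Then $\|g_V-g_U\|_\infty\le|V|n^{-1/4}\le\tau$, where $\tau=n^{-1/12}$. Hence
\[
D(\tmu_V\|\mu_V)\ \ge\ \E_{(w,y)\sim\tmu_V}\log_p\frac{\tmu_V(y\mid w)}{g_U^y(w)+\tau}\ \ge\ \tH(U)-\tH(V)-\log_p(1+2\tau).
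\]
The last step is Gibbs' inequality, applied on each $U$-cell to the distribution $(g_U^y+\tau)/(1+2\tau)$ on $y\in\bit$. By (E2), replacing $V$ with $U$ changes the empirical objective by
\[
C_1\big(\tH(U)-\tH(V)\big)-j\le\Big(\frac{1+\gamma/2}{1+\gamma}-1\Big)j+O(n^{-1/12}\log n).
\]
This is negative if $j\ge1$. Since $V$ is a minimizer, $j=0$.

Now (E1) applies to both $V$ and $V^*$. It gives $\|\varphi-g_V\|_1\le2n^{-1/5}$. It also gives $|\tH(U)-H(g\mid U)|=O(n^{-1/5}\log n)$ for $U\in\{V,V^*\}$, because distributions on $m$ points at $\ell_1$ distance $a\le1/2$ have entropies that differ by at most $a\log_p(m/a)$~\cite[Chapter~17]{CT06}. So $V$ minimizes the true objective $C_1H(g\mid W)+\dim W$ up to an additive $o(1)$. For every $W\supsetneq V$ we conclude that
\[
H(g\mid V)-H(g\mid W)\le\frac{\dim(W/V)+o(1)}{C_1}\le\frac{\dim(W/V)}{(1+\gamma/4)C}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(ii)]
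Let $C_2=(1+\gamma/4)C$ and $\eta=2n^{-1/5}$. The tester computes $V$ and $\varphi$ from Lemma~\ref{lem:estimate}. It accepts if there is an $f\in\calP$ such that $V$ is $C_2$-closed for $f$ and $\|f_V-\varphi\|_1\le\eta$. Assume that the conclusion of the lemma holds for the input $g$. If $g\in\calP$, the tester accepts.

Suppose that the tester accepts with witness $f$. Change as few values of $g$ as possible in each $V$-cell to obtain a function $g'$ with $g'_V=f_V$. Then $\dist(g,g')=\|f_V-g_V\|_1\le2\eta$. For every $W$, the difference $|H(g\mid W)-H(g'\mid W)|$ is at most the entropy of the indicator of $g(x)\ne g'(x)$, which is $O(\eta\log n)$. Since $1/C-1/C_2\ge\gamma/(5C)$ is much larger than this, $V$ is $C$-closed for $g'$. It is also $C$-closed for $f$. By Lemma~\ref{lem:core}(b), $g'\in\calP^{[C]}\subseteq\calP_\epsilon$, and so $\dist(g,\calP)\le\epsilon+2\eta$.
\end{proof}

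To see that the range of $C$ cannot be much larger, let $\calP$ consist of all Boolean functions of $r=\lceil3\log_pn\rceil$ linear forms. For $f\in\calP$, Lemma~\ref{lem:core}(a) gives $\dim V_C(f)\le r$, and minimality gives $H(f\mid V_C(f))\le r/C$. A function with the same core as $f$ is therefore within distance $O(r/C)$ of the rounding of that core, which belongs to $\calP$. So $\calP^{[C]}\subseteq\calP_{1/5}$ for some $C=O(\log n)$. But $1/4$-testing $\calP$ requires $\Omega(p^{r/2})=\Omega(n^{3/2})$ samples: a uniformly random function is far from $\calP$, and it cannot be told from a random function of the first $r$ coordinates until two samples agree on those coordinates.

\subsection{Testability implies symmetry}\label{sec:necessity}

We first give two ways to satisfy the hypothesis of the screening lemma. The first has the sharp constant.

\begin{lemma}\label{lem:sharp-screen}
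Let $\gamma$, $n$, and $C$ be as in Theorem~\ref{thm:sharp}, and let $1\le s\le(1-\gamma)Cn$. Then $V_C(f)$ screens $f$ from $s$ samples.
\end{lemma}

\begin{proof}
Let $V=V_C(f)$ and $\theta=\gamma/(4C)$. Fix $W\supseteq V$, and write $j=\dim(W/V)$ and $t=t_W$. We have
\[
0\le t\le p^j,\qquad\E_\nu t=1,\qquad\E_\nu t^2\le2,\qquad\E_\nu t\ln t=(\ln p)\big(H(f\mid V)-H(f\mid W)\big)\le\frac{j\ln p}C .
\]
If $p^j>2^C$, Jensen's inequality gives $R_\theta(W)\le(\E_\nu t^2)^\theta\le2^\theta\le p^{\theta j/C}$. Otherwise $t\le2^C$, and on this range
\[
t^{1+\theta}-1-(1+\theta)(t-1)\le\theta(1+\theta)2^{C\theta}\,(t\ln t-t+1).
\]
To check this, note that both sides vanish to first order at $t=1$, and compare second derivatives. Since $(1+\theta)2^{C\theta}\le e^{\gamma/2}$, taking expectations gives $R_\theta(W)\le1+e^{\gamma/2}\theta j(\ln p)/C$.

In both cases $R_\theta(W)\le p^{e^{\gamma/2}\theta j/C}$. Moreover $e^{\gamma/2}/C\le e^{\gamma/2}(1-\gamma)n/s\le(1-\gamma/2)n/s$. So~\eqref{eq:hyp} holds with $\gamma/2$ in place of $\gamma$. The other conditions of Lemma~\ref{lem:screen} hold because $\dim V\le C=O(\log n)$.
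\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(i)]
We may assume that the tester uses $s=\lfloor(1-\gamma)Cn\rfloor$ samples. Let $g$ have the same $C$-core as $f\in\calP$, and let $V=V_C(f)=V_C(g)$. By Lemma~\ref{lem:sharp-screen}, $\calD^s_{f,V}$ and $\calD^s_{g,V}$ are at total variation distance at most $1/10$. The tester accepts the first with probability at least $2/3$. Hence it accepts some $g\circ A$ with probability greater than $1/3$. So $g\circ A\in\calP_\epsilon$, and therefore $g\in\calP_\epsilon$.
\end{proof}

The second way is an energy increment argument. It loses a constant factor, but it works for larger $s$ and for two functions at once.

\begin{lemma}\label{lem:common}
Let $n$ be sufficiently large and $1\le s\le cn^2$. For all $f,g:\F_p^n\to\bit$, some subspace $V$ with $\dim V\le10s/(n\ln p)$ screens both $f$ and $g$ from $s$ samples.
\end{lemma}

\begin{proof}
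Define $\Psi_f(V)=\sum_{y\in\bit}\E_x\sqrt{f_V^y(x)}$. This lies in $[1,\sqrt2]$, and by concavity it does not increase when $V$ grows. For $W\supseteq V$, write $a=f_V^y(x)$ and $u=\sqrt{t_W(x,y)}$, omitting the terms with $a=0$. Since $u^2$ has mean $1$ on each $V$-cell,
\[
R_{1/2}(W)-1=\sum_y\E_x\big[a(u-1)^2(u+\tfrac12)\big],\qquad
\Psi_f(V)-\Psi_f(W)=\sum_y\E_x\big[\tfrac12\sqrt a\,(u-1)^2\big].
\]
As $2\sqrt a\,(u+\frac12)=2\sqrt{f_W^y}+\sqrt{f_V^y}\le3$, we get $R_{1/2}(W)\le1+3(\Psi_f(V)-\Psi_f(W))$.

Put $\beta=n\ln p/(12s)$, and let $V$ minimize $\Psi_f(V)+\Psi_g(V)+\beta\dim V$. Comparison with the zero subspace gives $\dim V\le2(\sqrt2-1)/\beta\le10s/(n\ln p)$. For $W\supseteq V$ with $\dim(W/V)=j$, minimality and monotonicity give $\Psi_f(V)-\Psi_f(W)\le\beta j$. Hence $R_{1/2}(W)\le e^{3\beta j}=p^{nj/(4s)}$, and the same holds for $g$. This is~\eqref{eq:hyp} with $\theta=\gamma=1/2$. Finally, $\dim V\le15s/n\le n/1600$ and $s\le n^2/1600$, so Lemma~\ref{lem:screen} applies.
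\end{proof}

The cell densities of $f$ and $g$ need not agree, so we will adjust $g$ at random. A \emph{random rounding} of $F:\F_p^n\to[0,1]$ is a Boolean function $F'$ with independent values and $\E F'(x)=F(x)$.

\begin{lemma}\label{lem:round}
Let $n$ be sufficiently large, let $\calP$ be an affine-invariant property with an $s$-sample $\epsilon$-tester, where $s\le n^2$, and let $f\in\calP$. If $\calD^s_{F,V}$ and $\calD^s_{f,V}$ are at total variation distance at most $1/10$, then a random rounding $F'$ of $F$ lies in $\calP_\epsilon$ with probability at least $0.3$.
\end{lemma}

\begin{proof}
When the sample points are distinct, the labels of a random $F'\circ A$ are distributed like those of $F\circ A$. So, on average over $F'$ and $A\in\Gamma_V$, the tester accepts $F'\circ A$ with probability at least $2/3-1/10-s^2p^{-n}\ge0.55$. If $F'\notin\calP_\epsilon$, every $F'\circ A$ is accepted with probability at most $1/3$. Thus $q=\Pr[F'\in\calP_\epsilon]$ satisfies $q+(1-q)/3\ge0.55$.
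\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:quadratic}]
Take $V$ from Lemma~\ref{lem:common}, and consider the following random relabeling of a pair $(x,y)$. In a $V$-cell where $g_V>f_V$, change a label $1$ to $0$ with probability $(g_V-f_V)/g_V$. In a cell where $g_V<f_V$, change a label $0$ to $1$ with probability $(f_V-g_V)/(1-g_V)$. Let $F(x)$ be the probability that $(x,g(x))$ ends with label $1$. Then $\|F-g\|_1=\|f_V-g_V\|_1$.

The relabeling depends on $x$ only through its $V$-cell. It therefore maps $\calD_{g_V}$ to $\calD_{f_V}$, and it maps $\calD_{g\circ A}$ to $\calD_{F\circ A}$ for every $A\in\Gamma_V$. Since $V$ screens $g$, the distribution $\calD^s_{F,V}$ is within $1/20$ of $\calD^s_{f_V}$. Since $V$ screens $f$, the latter is within $1/20$ of $\calD^s_{f,V}$. By Lemma~\ref{lem:round}, a random rounding $F'$ of $F$ lies in $\calP_\epsilon$ with probability at least $0.3$.

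The distance $\dist(g,F')$ has mean $\|F-g\|_1$ and variance at most $p^{-n}/4$. By Chebyshev's inequality, it exceeds its mean by more than $p^{-n/2}$ with probability at most $1/4$. So some $F'\in\calP_\epsilon$ has $\dist(g,F')\le\|f_V-g_V\|_1+p^{-n/2}$.
\end{proof}

Expanding in characters shows that for every real function $h$,
\begin{equation}\label{eq:norms}
\max_\xi|\hat h(\xi)|\le\|h\|_\hyp\le p\max_\xi|\hat h(\xi)| .
\end{equation}

\begin{proof}[Proof of the ``only if'' direction of Theorem~\ref{thm:char}]
Suppose that $Kn$ samples suffice to $(\epsilon/3)$-test $\calP$. Let $\delta=e^{-5K}\epsilon/3$, and let $\|f-g\|_\hyp\le\delta$ with $f\in\calP$. For large $n$, the subspace in Theorem~\ref{thm:quadratic} has $|V|\le e^{10K}$. By~\eqref{eq:norms} and Parseval's identity, $\|f_V-g_V\|_1\le\sqrt{|V|}\,\delta\le\epsilon/3$, so $g\in\calP_\epsilon$. For the finitely many remaining $n$, decrease $\delta$ until $\|f-g\|_\hyp\le\delta$ forces $f=g$.
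\end{proof}

\section{Applications}\label{sec:applications}

\subsection{Testing with queries}

Hyperplane densities, up to an affine map, can be read from a random restriction of bounded dimension.

\begin{proof}[Proof of Corollary~\ref{cor:query}]
Fix $\epsilon$ and take $\delta$ from Theorem~\ref{thm:char}. We will choose a small $\beta>0$ and then a large integer $m$, both depending only on $\delta$ and $p$. If $n<m$, the tester reads the whole input $g$. Otherwise it picks a uniformly random affine map $B:\F_p^m\to\F_p^n$ and reads $g\circ B$ with $p^m$ queries. Let $\pi:\F_p^n\to\F_p^m$ be a coordinate projection. The tester accepts if $\|g\circ B\circ\pi-f\|_\hyp\le\delta/2$ for some $f\in\calP$.

Let $V$ be spanned by the $\xi$ with $|\hat g(\xi)|\ge\beta$, so that $\dim V\le\beta^{-2}$, and let $h=g-g_V$. We have
\[
\E_B\sum_\zeta|\widehat{h\circ B}(\zeta)|^4=\E_{x,a,b}\E_B\big[h(Bx)\,h(B(x+a))\,h(B(x+b))\,h(B(x+a+b))\big]\le\beta^2+p^{2-m},
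\]
because the inner expectation equals $\sum_\xi|\hat h(\xi)|^4\le\beta^2$ when $a$ and $b$ are linearly independent.

With probability at least $1-p^{\dim V-m}$, the image of $B$ meets every $V$-cell. In that case the maps that send $x$ to the $V$-cell of $x$ and to the $V$-cell of $B\pi x$ are both affine surjections. Hence $g_V\circ B\circ\pi=g_V\circ A$ for some $A\in\Gamma$, and
\[
g\circ B\circ\pi-g\circ A=h\circ B\circ\pi-h\circ A .
\]
By Markov's inequality and~\eqref{eq:norms}, for suitable $\beta$ and $m$ there is, with probability at least $2/3$, an $A\in\Gamma$ with $\|g\circ B\circ\pi-g\circ A\|_\hyp\le\delta/2$.

Assume this. If $g\in\calP$, the tester accepts with $f=g\circ A$. If the tester accepts, then $\|g\circ A-f\|_\hyp\le\delta$, so $g\circ A$ and $g$ lie in $\calP_\epsilon$.
\end{proof}

\subsection{Estimating the distance}

\begin{proof}[Proof of Corollary~\ref{cor:tolerant}]
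Let $r=\lfloor10s/(n\ln p)\rfloor$. Let $\Sigma$ be the set of $\pm1$-valued functions of at most $r$ linear forms, and define
\[
\Delta(g)=\min_{f\in\calP}\ \max_{\sigma\in\Sigma}\ \E_x\big[\sigma(x)(f(x)-g(x))\big]=\min_{f\in\calP}\ \max_{\dim V\le r}\|f_V-g_V\|_1 .
\]
Theorem~\ref{thm:quadratic} gives $\Delta(g)\le\dist(g,\calP)\le\Delta(g)+\epsilon+p^{-n/2}$. We have $|\Sigma|\le p^{rn}2^{p^r}$ and $p^{rn}\le e^{10s}$. If $r\ge1$, then $p^r\le e^{10s/n}\le n\le15s$. So $|\Sigma|=2^{O(s)}$ in all cases. By Hoeffding's inequality, $O(s/\eta^2)$ samples estimate $\E[\sigma g]$ for all $\sigma\in\Sigma$, and hence $\Delta(g)$, within $\eta/2$.
\end{proof}

\subsection{Testing affine isomorphism}

Both lower bounds come from the fact that $\Iso(g)$ is too small to approximate a random function.

\begin{lemma}\label{lem:small}
Fix $\epsilon>0$ and let $n$ be sufficiently large. Suppose that $\Iso(g)$ has an $s$-sample $\epsilon$-tester with $s\le n^2$, and that $V$ screens $g$ from $s$ samples. Then $g$ is within distance $2\epsilon$ of a Boolean function that is constant on $V$-cells.
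\end{lemma}

\begin{proof}
The distance in question is $\alpha=\E\min(g_V,1-g_V)$. Since $\calD^s_{g_V,V}=\calD^s_{g_V}$, Lemma~\ref{lem:round} shows that a random rounding of $g_V$ lies in $\Iso(g)_\epsilon$ with probability at least $0.3$. Its expected distance to any fixed Boolean function is at least $\alpha$. If $\alpha>2\epsilon$, Hoeffding's inequality and a union bound show that the probability is at most $p^{n^2+n}e^{-2\epsilon^2p^n}=o(1)$, a contradiction.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:iso}]
Suppose that $s$ samples suffice. If $s>cn^2$, then $s\ge cn\dim_{2\epsilon}(g)$ trivially. Otherwise Lemmas~\ref{lem:common} and~\ref{lem:small} give $\dim_{2\epsilon}(g)\le15\max(s,1)/n$, which implies the lower bound.

For the upper bound, let $g_0$ be a function of $r=\dim_{\epsilon/4}(g)$ linear forms with $\dist(g,g_0)\le\epsilon/4$. Then $|\Iso(g_0)|\le p^{r(n+1)}$. Accept if some member of $\Iso(g_0)$ disagrees with at most an $\epsilon/2$ fraction of the samples. An input in $\Iso(g)$ is within $\epsilon/4$ of some member, and an input outside $\Iso(g)_\epsilon$ is more than $3\epsilon/4$ from every member. By the Chernoff bound, $O((1+rn)/\epsilon)$ samples suffice.
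\end{proof}

For the example in the introduction, recall that the $\pm1$-valued majority function has Fourier weight at least $2/\pi$ spread evenly over the $n$ coordinate forms. A subspace $V$ of dimension $r$ contains at most $r$ of these forms. If majority is within $2\epsilon$ of a Boolean function constant on $V$-cells, then its weight outside $V$ is at most $8\epsilon$. So $(1-r/n)\frac2\pi\le8\epsilon$, and $r=\Omega(n)$ for $\epsilon=1/100$.

\begin{proof}[Proof of Corollary~\ref{cor:exact}]
Let $V_0=\F_p^k$ be the span of the first $k$ coordinate forms. It is $C$-closed for every $C$, so $V_C(g)\subseteq V_0$. Comparing the objective at $V_0$ with its value at the proper subspaces shows that $V_C(g)=V_0$ exactly when $C>C_g$. Note also that $C_g\ge k/H(g\mid\{0\})\ge1$.

Fix $\gamma\in(0,1)$. For $C=(1+\gamma)C_g$, every member of $\Iso(g)$ is its own $C$-core. A function whose core is Boolean equals that core, so $\Iso(g)^{[C]}=\Iso(g)$. Theorem~\ref{thm:sharp}(ii) then gives a tester with $\lceil(1+\gamma)^2C_gn\rceil$ samples.

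For $C=C_g$, the subspace $V=V_C(g)$ is properly contained in $V_0$. If $(1-\gamma)C_gn$ samples sufficed, Lemmas~\ref{lem:sharp-screen} and~\ref{lem:small} would place $g$ within $2\epsilon<p^{-k}$ of a Boolean function constant on $V$-cells. This is impossible, because distinct functions on $\F_p^k$ are at distance at least $p^{-k}$.
\end{proof}

\section{Proof of the screening lemma}\label{sec:screen}

\subsection{Fourier analysis}

The following moment bound handles the small Fourier coefficients.

\begin{lemma}\label{lem:flat}
Let $g,h:\F_p^n\to\mathbb C$ satisfy $\|g\|_\infty\le1$, $\|h\|_2\le1$, and $\max_\xi|\hat h(\xi)|\le\delta$. For every positive even $k\le n/4$,
\[
\E_{A\in\Gamma}\Big|\E_xg(x)h(Ax)\Big|^k\le4\big(\delta+p^{-n/4}\big)^k .
\]
\end{lemma}

\begin{proof}
A uniformly random affine map $Ax=Mx+b$ is invertible with probability greater than $1/4$. It therefore suffices to prove the bound without the factor $4$ for this distribution. After expanding the $k$-th power, the expectation is at most
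\[
\E_{x_1,\dots,x_k}\Big|\E_A\prod_{i=1}^kh_i(Ax_i)\Big|,
\]
where each $h_i$ is $h$ or $\bar h$.

Fix $x_1,\dots,x_k$, and let $I$ be the set of indices $i$ for which $x_i$ lies in the span of $x_1,\dots,x_{i-1}$. Expand each $h_i$ in characters. The expectation of $\prod_i\chi_{\xi_i}(Mx_i+b)$ vanishes unless $\sum_i\xi_ix_i^{\top}=0$. The vectors $x_i$ with $i\notin I$ are linearly independent, so a solution $(\xi_1,\dots,\xi_k)$ of this equation is determined by $(\xi_i)_{i\in I}$. Hence
\[
\Big|\E_A\prod_ih_i(Ax_i)\Big|\le\delta^{k-|I|}\Big(\sum_\xi|\hat h(\xi)|\Big)^{|I|}\le\delta^{k-|I|}p^{n|I|/2}.
\]
Finally, $\Pr[|I|=j]\le\binom kjp^{(k-n)j}$. Summing over $j$ gives $(\delta+p^{k-n/2})^k$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:screen}}

Set
\[
\kappa=\gamma\theta/10,\qquad\delta=p^{-\kappa n},\qquad J=\lceil\kappa n/10\rceil,\qquad r=\dim V .
\]
The hypotheses give $\kappa\le1/20$, $\kappa\theta n\ge\sqrt n/10$, $r\le\kappa n/40$, and $s\le\kappa n^2/40$. For large $n$ we have $r+J\le\kappa n/6$, so every subspace of dimension at most $r+J$ has at most $\delta^{-1/6}$ elements.

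Throughout, $Ax=Mx+b$ is uniformly random in $\Gamma_V$. Equivalently, $M^\top$ is a uniformly random invertible map that fixes $V$ pointwise, and $b$ is uniform in $V^\perp$. Define
\[
S=\{0\}\cup\{\xi:|\hat f(\xi)|\ge\delta\},\qquad T=\{0\}\cup\{\xi:|\hat f(\xi)|\ge\delta^2\},\qquad h=\sum_{\xi\notin S}\hat f(\xi)\chi_\xi .
\]
Since $\sum_{\xi\ne0}|\hat f(\xi)|^2\le1/4$, we have $|S|\le\delta^{-2}$, $|T|\le\delta^{-4}$, and $\sum_{\xi\in S\setminus\{0\}}|\hat f(\xi)|\le\delta^{-1}$. Also $T=-T$, and the Fourier coefficients of $f^0$ and $f^1$ at $\xi\ne0$ differ only in sign.

\paragraph{Step 1: the small coefficients.}
Call $A$ \emph{mixing} if
\[
\Big|\E_xf^y(x)\chi_{-\eta}(x)h(Ax)\Big|\le\delta^{1/2}\qquad\text{for all }y\in\bit\text{ and }\eta\in\F_p^n .
\]
Apply Lemma~\ref{lem:flat} with an even $k\in[n/5,n/4]$, and note that $p^{-n/4}\le\delta$. By Markov's inequality and a union bound, the fraction of $\Gamma$ that is not mixing is at most $8p^n(2\delta^{1/2})^k\le p^{-\kappa n^2/10+O(n)}$. The index of $\Gamma_V$ in $\Gamma$ is at most $p^{r(n+1)}$. So, for large $n$,
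\begin{equation}\label{eq:mixing}
\Pr_{A\in\Gamma_V}[A\text{ is not mixing}]\le p^{-\kappa n^2/20}.
\end{equation}

\paragraph{Step 2: the large coefficients.}
Given $A$, start with $W=V$ and repeat the following step for as long as possible, but at most $J$ times. Take the first $\xi\in S\setminus W$, in a fixed order, such that $M^\top\xi\in M^\top W+T$. Record the triple $(\xi,M^\top\xi,\xi\cdot b)$, and replace $W$ by $W+\langle\xi\rangle$. The list of recorded triples is the \emph{transcript} of $A$.

At each step, the earlier triples determine $W$ and $M^\top W$. The next triple thus has at most $|S|\cdot|T||W|\cdot p\le\delta^{-7}$ possible values. So there are at most $\delta^{-7j}$ transcripts of length $j$. Each of them prescribes the images under $M^\top$ of $j$ vectors that are linearly independent modulo $V$. These images are uniformly distributed among all $j$-tuples independent modulo $V$. Hence a given transcript of length $j$ has probability at most
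\begin{equation}\label{eq:transcript}
\prod_{i=0}^{j-1}\big(p^n-p^{r+i}\big)^{-1}\le p^{-(n-1)j}.
\end{equation}
In particular, the transcript has length $J$ with probability at most $(\delta^{-7}p^{-(n-1)})^J\le p^{-nJ/2}\le p^{-\kappa n^2/20}$.

Call $A$ \emph{good} if it is mixing and its transcript has length less than $J$. By~\eqref{eq:mixing},
\begin{equation}\label{eq:bad}
\Pr[A\text{ is not good}]\le2p^{-\kappa n^2/20}.
\end{equation}

\paragraph{Step 3: independence within cells.}
Let $A$ be good, let $W$ be its final subspace, and let $W'=M^\top W$, which contains $V$. We claim that for $y\in\bit$,
\begin{equation}\label{eq:indep}
\Big\|\big(f^y\cdot(f^y\circ A)\big)_{W'}-f^y_{W'}\cdot(f^y_W\circ A)\Big\|_\infty\le\rho,\qquad\text{where }\rho=3\delta^{1/3}.
\end{equation}
Both functions have Fourier support in $W'$. At $\eta\in W'$, the coefficient of the first is
\[
\sum_\xi\widehat{f^y}(\xi)\,\chi_\xi(b)\,\widehat{f^y}(\eta-M^\top\xi),
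\]
and the coefficient of the second is the same sum restricted to $\xi\in W$. We bound the terms with $\xi\notin W$ in two groups.
\begin{itemize}
\item For $\xi\in S\setminus W$ we have $\eta-M^\top\xi\notin T$, since the process stopped. These terms contribute at most $\delta^{-1}\delta^2=\delta$ in absolute value.
\item The sum over all $\xi\notin S$ has absolute value at most $\delta^{1/2}$, since $A$ is mixing. Removing from it the terms with $\xi\in W$ changes it by at most $|W|\delta\le\delta^{5/6}$.
\end{itemize}
So the two coefficients differ by at most $3\delta^{1/2}$. Summing over the at most $\delta^{-1/6}$ values of $\eta$ proves~\eqref{eq:indep}.

\paragraph{Step 4: the likelihood ratio.}
For $A\in\Gamma_V$ we have $f_V\circ A=f_V$, and the density of $\calD_{f\circ A}$ with respect to $\nu=\calD_{f_V}$ is
\[
\ell_A(x,y)=f^y(Ax)/f_V^y(x).
\]
Hence the density of $\calD^s_{f,V}$ with respect to $\nu^s$ is $L(z_1,\dots,z_s)=\E_A\prod_i\ell_A(z_i)$. The function $L$ is unchanged when one element of $\Gamma_V$ is applied to all $s$ points. So $L$ has the same distribution under $\calD^s_{f,V}$ as under $\calD_f^s$. By Jensen's inequality, the Kullback--Leibler divergence of $\calD^s_{f,V}$ from $\nu^s$, in nats, is
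\begin{equation}\label{eq:kl}
\E_{\calD_f^s}\ln L\le\frac1\theta\ln\E_{\calD_f^s}L^\theta .
\end{equation}
From now on the samples $z_i$ are drawn from $\calD_f$.

Write $L=L_{\rm bad}+\sum_\tau L_\tau$. Here $L_{\rm bad}$ is the contribution of the maps that are not good, and $L_\tau$ is the contribution of the set $\Gamma(\tau)$ of good maps with transcript $\tau$. Since $\theta\le1$, we have $L^\theta\le L_{\rm bad}^\theta+\sum_\tau L_\tau^\theta$.

For every $A$ we have $\E\ell_A(z)\le\sum_y\E_x[f^y(x)/f^y_V(x)]\le2$, where points with $f_V^y(x)=0$ are omitted. By~\eqref{eq:bad} and the bound on $s$,
\begin{equation}\label{eq:Lbad}
\E L_{\rm bad}^\theta\le\big(2p^{-\kappa n^2/20}\,2^s\big)^\theta\le2p^{-\kappa\theta n^2/40}.
\end{equation}

Now fix a transcript $\tau$ of length $j$ with $\Gamma(\tau)$ nonempty. It determines $W$, $W'$, and the affine functions $x\mapsto\xi\cdot Ax$ for all $\xi\in W$. So the function $f_W^y\circ A$ is the same for all $A\in\Gamma(\tau)$. Given the label $y$ and the $W'$-cell of a sample, its point $x$ has density $f^y/f^y_{W'}$ within that cell. By~\eqref{eq:indep}, for every $A\in\Gamma(\tau)$,
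\[
\E\big[\ell_A(x,y)\bigm|y,\ W'\text{-cell of }x\big]\le u(x,y):=t_W(Ax,y)+\frac{\rho}{f^y_{W'}(x)f^y_V(x)} ,
\]
and $u$ depends only on $\tau$, $y$, and the $W'$-cell of $x$.

Condition on the labels and $W'$-cells of all $s$ samples. The samples remain independent, so the conditional expectation of $L_\tau$ is at most $\Pr[\Gamma(\tau)]\prod_iu(z_i)$. The conditional form of Jensen's inequality now gives
\begin{equation}\label{eq:Ltau}
\E L_\tau^\theta\le\Pr[\Gamma(\tau)]^\theta\,\big(\E u^\theta\big)^s .
\end{equation}
To bound the last factor, we treat the two terms of $u$ separately:
\[
\E u^\theta\le\E_\nu\big[t_{W'}(x,y)\,t_W(Ax,y)^\theta\big]+\rho^\theta\sum_y\E_x\big[(f^y_{W'})^{1-\theta}(f^y_V)^{-\theta}\big].
\]
The map $A$ preserves $\nu$. By H\"older's inequality and~\eqref{eq:hyp}, the first term is at most
\[
R_\theta(W')^{1/(1+\theta)}R_\theta(W)^{\theta/(1+\theta)}\le p^{(1-\gamma)\theta nj/s}.
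\]
By concavity on each $V$-cell, the second term is at most $\rho^\theta\sum_y\E_x(f_V^y)^{1-2\theta}\le2\rho^\theta$, where we use $\theta\le1/2$. Hence $(\E u^\theta)^s\le p^{(1-\gamma)\theta nj}(1+2\rho^\theta)^s$.

We sum~\eqref{eq:Ltau} over all transcripts, using their number and~\eqref{eq:transcript}:
\[
\sum_\tau\E L_\tau^\theta\le(1+2\rho^\theta)^s\sum_{j\ge0}p^{(7\kappa n-\theta(n-1)+(1-\gamma)\theta n)j}\le\frac{(1+2\rho^\theta)^s}{1-\delta^2}.
\]
The last step holds because $\gamma\theta=10\kappa$, so the coefficient of $j$ in the exponent is $\theta-3\kappa n\le-2\kappa n$.

Finally, $\rho^\theta\le3p^{-\sqrt n/30}$, $\delta\le p^{-\sqrt n/10}$, and $s\le n^2$. Together with~\eqref{eq:Lbad}, these bounds give $\E L^\theta\le1+2^{-\Omega(\sqrt n)}$. Since $1/\theta\le n^{1/4}$, the divergence in~\eqref{eq:kl} is $2^{-\Omega(\sqrt n)}$. By Pinsker's inequality, the total variation distance between $\calD^s_{f,V}$ and $\calD^s_{f_V}$ is also $2^{-\Omega(\sqrt n)}$, which is less than $1/20$ for large $n$.\qed

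\end{document}
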